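\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newcommand{\NCc}{\mathsf{NC}}
\newcommand{\CCc}{\mathsf{CC}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stable Marriage with at Most One Extra Seat per Machine Is in NC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Parallel Complexity of Unsplittable Stable Allocation}
\institute{}
\maketitle

\begin{abstract}
In the unsplittable stable allocation problem, jobs of different sizes are placed on machines, each job in one piece, subject to strict preference lists on both sides. Dean, Goemans and Immorlica, and later Cseh and Dean, gave fast sequential algorithms that slightly overfill the machines. We show that a little more congestion makes the problem parallelizable. For arbitrary lists, integer capacities and integer job sizes at most $p$, we compute in deterministic parallel time $\mathrm{poly}(\log n,1/\eps)$ a stable assignment in which every machine of capacity $q$ has load below $(1+\eps)(q+p-1)+p$. There are no blocking pairs, and every job does at least as well as in the job-optimal stable allocation. In particular, stable marriage, which is not known to be in $\NCc$, is in $\NCc$ once the algorithm may give a second seat to a small fraction of the machines. For bounded sizes and capacities we classify every level of additive congestion at which a solution is guaranteed to exist. Finding one is $\Pc$-complete for congestion from $p-1$ to $2p-3$, equivalent to stable marriage for congestion $2p-2$, and in $\NCc$ from $2p-1$ on.
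\end{abstract}

\section{Introduction}

Let $J$ be a set of jobs, $M$ a set of machines, and $E$ the set of acceptable job--machine pairs. Job $j$ has a size $q(j)\le p$ and machine $m$ has a capacity $q(m)$; all of these are positive integers. Every job and every machine ranks its neighbors strictly. An \emph{unsplit assignment} $x$ places each job on at most one acceptable machine, and the \emph{load} $x(m)$ is the total size of the jobs placed on $m$. We call $x$ \emph{stable} if, whenever a job $j$ prefers a machine $m$ to its own position,
\begin{enumerate}
\item $x(m)\ge q(m)$, and
\item $m$ prefers each of its jobs to $j$.
\end{enumerate}
The assignment has \emph{congestion} at most $w$ if $x(m)\le q(m)+w$ for all $m$. With unit sizes, unit capacities and no congestion, this is the stable marriage problem of Gale and Shapley~\cite{GS}.

When sizes differ, some congestion is unavoidable. Dean, Goemans and Immorlica~\cite{DGI} showed that overfilling each machine by a single job is enough. Cseh and Dean~\cite{CD} computed in linear time the solution of least total congestion in this model. By contrast, with hard capacities and a more permissive notion of stability, existence is NP-hard to decide~\cite{MM}. These papers show that a small amount of congestion can buy a great deal algorithmically, and it is natural to ask how far this goes.

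We study this question for parallel computation. The algorithms of \cite{GS,DGI,CD} follow chains of rejections, and a single chain may run through the whole market. Whether stable marriage can be solved in polylogarithmic time on polynomially many processors, that is, in $\NCc$, is a long-standing open question. The problem is complete for the class $\CCc$ of comparator circuits, which is conjectured not to be contained in $\NCc$~\cite{MS,CFL}. Feder, Megiddo and Plotkin~\cite{FMP} solve it in parallel time about $\sqrt{|E|}$. Much faster algorithms are known for \emph{almost stable} matchings~\cite{FKPS,OR,CC}, but these bound only the total number of blocking pairs. An individual job may still be passed over in favor of a lower-ranked one. Adjusting capacities avoids this drawback, and is by now a standard way of restoring existence in markets with couples~\cite{NV,WXB}, although for couples with general joint preferences the adjusted outcome is PPAD-hard to find~\cite{Cs}.

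Our main result (Theorem~\ref{thm:main}) is a deterministic parallel algorithm, running in time polynomial in $1/\eps$ and the logarithm of the input size, that finds a stable assignment with
\[
x(m)<(1+\eps)\bigl(q(m)+p-1\bigr)+p\qquad\text{for every machine } m.
\]
The preference lists may have any length and structure. As in~\cite{DGI}, every job does at least as well as in the job-optimal fractional solution. For stable marriage the algorithm gives a second seat to at most an $\eps$ fraction of the machines and returns an exactly stable matching of the resulting market. We are not aware of an earlier polylogarithmic-time algorithm for general preferences that has no blocking pairs and bounds the capacity change at every machine in this way. The question for unchanged capacities remains open.

We also determine how much congestion a parallel algorithm needs. For fixed $p$ and bounded capacities, Theorem~\ref{thm:threshold} gives the following picture.
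\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
permitted congestion & finding a stable assignment\\
\hline
$w\le p-2$ & a solution need not exist\\
$p-1\le w\le 2p-3$ & $\Pc$-complete\\
$w=2p-2$ & equivalent to stable marriage\\
$w\ge 2p-1$ & in $\NCc$\\
\hline
\end{tabular}
\end{center}
For single applicants and inseparable couples ($p=2$), one, two and three extra seats thus give the last three rows. In particular the problem solved in \cite{CD} is $\Pc$-complete. For large capacities, we show that the term $\eps q(m)$ cannot be improved to $q(m)^c$ with $c<1$ unless $\CCc\subseteq\NCc$.

The algorithm starts from the fact that the linear description of stable matchings~\cite{VV,Ro} is a mixed packing and covering program, which can be solved approximately in parallel~\cite{Yo}. Approximate solutions lead to a matching that is correct for most agents. The difficulty lies with the remaining ones, since accommodating even one of them may displace everybody else. Congestion confines these displacements to a set of machines whose total capacity is within a $\mathrm{poly}(\log n,1/\eps)$ factor of the current error. We locate such a set by a second linear program, without following any rejection chain. Solving the market approximately on this set alone reduces the error by a constant factor, so logarithmically many repetitions remove it.

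\section{Background and Preliminaries}

\subsection{Stable Matching and Allocation Problems}

{\bf Stable Marriage.} A \emph{marriage instance} is a bipartite graph whose vertices, called agents, rank their edges strictly. An edge outside a matching \emph{blocks} it if each endpoint is unmatched or prefers that edge to its matching edge. A matching without blocking edges is stable, and one always exists~\cite{GS}. We say that a matching is \emph{stable outside $Z$} if $Z$ is a set of unmatched agents that meets every blocking edge. The next lemma is a familiar form of the rural hospital theorem (cf.~\cite{GSo}).

\begin{lemma}\label{lem:rural}
If $\mu$ is stable and $\mu'$ is stable outside $Z$, then at most $|Z|$ agents not in $Z$ are matched in exactly one of $\mu$ and $\mu'$.
\end{lemma}

\begin{proof}
The agents matched in exactly one of the two are the ends of the path components of $\mu\triangle\mu'$. It suffices to show that every such path has an end in $Z$. An agent of $Z$ cannot be an interior vertex. So if a path $v_0v_1\dots v_k$ has no end in $Z$, none of its edges blocks either matching. Agent $v_0$ is unmatched in the matching that avoids $v_0v_1$, so $v_1$ has a partner $v_2$ there whom it prefers to $v_0$. Since $v_1v_2$ does not block the other matching, $v_2$ has a partner $v_3$ whom it prefers to $v_1$, and so on. Hence the path cannot end at $v_k$, a contradiction. \qed
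\end{proof}

\noindent{\bf Stable Allocation.} In the splittable model of Ba\"iou and Balinski~\cite{BB}, an allocation $z\colon E\to\mathbb R_{\ge0}$ distributes at most $q(j)$ units of each job and puts at most $q(m)$ units on each machine. It is stable if for every $jm\in E$, either all of $j$ is allocated to machines at least as good as $m$, or $m$ is filled with jobs at least as good as $j$. There is a job-optimal stable allocation, and it is integer-valued for integer data. For $p=1$ it is the usual job-optimal stable matching.

\subsection{Unsplittable Stable Allocation Problems}

An assignment $x$ is stable in the sense of the introduction exactly when it is an unsplit stable assignment, as defined in~\cite{CD}, for the raised capacities $\max\{q(m),x(m)\}$. For these capacities it is then also stable in the sense of~\cite{MM}.

The \emph{relaxed unsplit} stable assignments of \cite{CD} have the further property that each machine drops below its capacity when its worst job is removed. They are stable in our sense and have congestion at most $p-1$. So congestion $p-1$ can always be achieved in linear time. A single job of size $p$ and a single machine of capacity $1$ show that $p-2$ cannot.

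As in \cite{CD}, unassigned jobs are regarded as sitting on a dummy machine that comes last on every list. The dummy is not a member of $M$ and is subject to no constraint.

\subsection{Parallel Computation}

We work with deterministic PRAMs, and we use $\NCc$ and $\Pc$-completeness for search problems as well as decision problems. All our algorithms use a number of processors polynomial in the input size and the inverse of the accuracy parameter. We make no attempt to optimize exponents. Apart from sorting, prefix sums and pointer jumping, we need one tool.

\begin{theorem}[Young~\cite{Yo}]\label{thm:young}
Consider a feasible system $P\xi\le a$, $C\xi\ge c$, $\xi\ge0$ with nonnegative data, and let $0<\gamma<1$. A vector $\xi\ge0$ with $P\xi\le(1+\gamma)a$ and $C\xi\ge c$ can be found in parallel time polynomial in $1/\gamma$ and the logarithm of the size of the system.
\end{theorem}

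\section{Stable Assignments in Polylogarithmic Time}\label{sec:alg}

In this section and the next we prove the following.

\begin{theorem}\label{thm:main}
Given an instance with strict preferences, positive integer capacities and positive integer sizes at most $p$, and given $0<\eps\le1$, one can compute in parallel time polynomial in $1/\eps$ and the logarithm of the input size a stable unsplit assignment $x$ such that:
\begin{enumerate}
\item[(i)] $x(m)<(1+\eps)(q(m)+p-1)+p$ for every machine $m$;
\item[(ii)] every job is placed at least as high as the best machine that receives a part of it in the job-optimal stable allocation;
\item[(iii)] if $p=1$, the total congestion $\sum_m\max\{0,x(m)-q(m)\}$ is at most $\eps\min\{|J|,\sum_m q(m)\}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:round} cuts the jobs into small pieces, called \emph{tokens}, and later reassembles them. Here we treat tokens as unit jobs. A \emph{token assignment} $y$ places each token $t$ on a machine $y(t)$ from its list or on the dummy, and $y(m)$ is the number of tokens on $m$. Token $t$ \emph{desires} $m$ if it prefers $m$ to $y(t)$. A machine is \emph{popular} if some token desires it. We call $y$ \emph{fair} if every machine prefers each token it holds to each token that desires it. The main work is to find a fair assignment with the right loads.

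\begin{theorem}\label{thm:core}
Let a market with $N$ tokens be given, together with integers $R\ge\log_{4/3}(N+1)$ and $K>2R$ and a positive integer $h(m)$ for each machine. One can compute a fair token assignment $y$ with
\[
y(m)\le(K+2R)h(m)\ \text{ for all } m,\qquad
y(m)\ge(K-2R)h(m)\ \text{ for popular } m.
\]
With $S=N+K\sum_m h(m)$, this takes parallel time polynomial in $K$ and $\log S$ on $\mathrm{poly}(S)$ processors.
\end{theorem}

\subsection{Truncating Preference Lists}

Consider a marriage instance and a vector $\xi\ge0$ on its edges. We write $\xi(X)$ for the total value, or \emph{mass}, of an edge set $X$, and $\xi(v)$ for the mass at agent $v$. For an edge $e$ at $v$, let $a_v(e)$ be the mass of the edges that $v$ strictly prefers to $e$. The incidence vector of any stable matching satisfies the inequalities of Vande Vate and Rothblum~\cite{VV,Ro}:
\begin{align}
\xi(v)&\le1&&\text{for every agent } v,\label{eq:pack}\\
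a_u(e)+\xi(e)+a_v(e)&\ge1&&\text{for every edge } e=uv.\label{eq:cover}
\end{align}
A \emph{$\gamma$-solution} is a vector $\xi\ge0$ that satisfies \eqref{eq:cover} and has $\xi(v)\le1+\gamma$ for all $v$. Theorem~\ref{thm:young} provides one.

Let $U$ and $V$ be the two sides of the instance. A \emph{truncation on side $U$} is a subinstance in which every agent of $U$ keeps an initial segment of its list, possibly an empty one. We never round a $\gamma$-solution directly. It serves only to certify, through the next lemma, that a truncation does little harm.

\begin{lemma}\label{lem:trunc}
Let $\xi$ be a $\gamma$-solution of $G$, let $G'$ be a truncation of $G$ on side $U$, and let $\mu$ be a stable matching of $G'$. Let $X$ be the set of edges of $G'$ whose endpoint in $U$ is unmatched. Let $Y$ be the set of deleted edges whose endpoint in $V$ is matched and prefers its edge in $\mu$. Then
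\[
\xi(X)+\xi(Y)\le\gamma|\mu|.
\]
\end{lemma}

\begin{proof}
Let $X'$ be the set of edges whose endpoint in $U$ is matched and prefers them to its edge in $\mu$. These edges belong to $G'$, and $\xi(X')=\sum_{e=uv\in\mu}a_u(e)$, where $u\in U$ and $v\in V$. The sets $X$, $X'$ and $Y$ are disjoint. Every edge in them has an endpoint in $V$ that is matched and prefers its edge in $\mu$. For $X$ and $X'$ this is the stability of $\mu$, and for $Y$ it is the definition. Using \eqref{eq:cover}, we get
\[
\xi(X)+\xi(X')+\xi(Y)\le\sum_{e=uv\in\mu}\bigl(\xi(v)-a_v(e)-\xi(e)\bigr)
\le\sum_{e=uv\in\mu}\bigl(\gamma+a_u(e)\bigr).
\]
Subtracting $\xi(X')$ proves the lemma. \qed
\end{proof}

The error is proportional to $|\mu|$, however large $G$ may be. As a first application we obtain a subroutine that handles all but a few agents. Cutting lists at the median of a fractional solution is suggested by the rounding method of Teo and Sethuraman~\cite{TS}. The last step is a truncated Gale--Shapley algorithm, as in~\cite{FKPS}.

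\begin{lemma}\label{lem:coarse}
Let $G$ be a marriage instance in which one side has at most $\nu$ non-isolated agents, and let $0<\gamma<1$. In parallel time polynomial in $1/\gamma$ and the logarithm of the size of $G$, one can find a set $Z$ with $|Z|\le\gamma\nu$ and a matching $\mu'$ that is stable outside $Z$.
\end{lemma}

\begin{proof}
Let $E_0$ be the edge set, which we may assume nonempty. Put $r=\lceil\log_2(|E_0|+1)\rceil$ and $\delta=\gamma/(12r)$. For $i=1,\dots,r$, compute a $\delta$-solution of $E_{i-1}$ and form the two truncations
\[
\{e=uv\in E_{i-1}:a_u(e)<\tfrac12\}\quad\text{and}\quad\{e=uv\in E_{i-1}:a_v(e)<\tfrac12\}.
\]
Let $E_i$ be the smaller one. By \eqref{eq:cover}, an edge $e$ that lies in both satisfies $a_u(e)<\frac12<a_u(e)+\xi(e)$, and likewise at $v$. An agent has at most one such edge, so there are at most $\nu$ of them. Thus $|E_i|\le(|E_{i-1}|+\nu)/2$, which gives $|E_r|\le\nu$.

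Run the Gale--Shapley algorithm on $E_r$ in synchronous rounds. It makes at most $\nu$ proposals, so in one of the first $\lceil6/\gamma\rceil$ rounds the set $Z_0$ of agents who propose has size at most $\gamma\nu/6$. Let $\mu'$ be the matching at the start of that round. In $E_r$ it is stable outside $Z_0$.

Say that an agent is \emph{cut} in step $i$ if it is on the truncated side and loses an edge in that step. Let $Z$ consist of $Z_0$ and all agents that were ever cut and are unmatched in $\mu'$. A matched agent prefers its partner to every edge cut from its list. Hence $\mu'$ is stable outside $Z$ in $G$.

To bound $|Z|$, let $\mu_i$ be a stable matching of $E_i$. For $i\ge1$, let $Z_i$ be the set of agents cut in step $i$ and unmatched in $\mu_i$. A cut agent keeps mass at least $\frac12$, so Lemma~\ref{lem:trunc} gives $|Z_i|\le2\delta\nu$. In $E_{i-1}$ the matching $\mu_i$ is stable outside $Z_i$. By Lemma~\ref{lem:rural}, the sets of agents matched by $\mu_{i-1}$ and $\mu_i$ therefore differ in at most $2|Z_i|$ agents. Those matched by $\mu_r$ and $\mu'$ differ in at most $2|Z_0|$. Every member of $Z$ lies in some $Z_i$ or in one of these differences. So $|Z|\le3\sum_{i=0}^r|Z_i|\le\gamma\nu/2+6r\delta\nu=\gamma\nu$. \qed
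\end{proof}

\subsection{The Repair Algorithm}\label{sec:repair}

We maintain a fair token assignment and measure its error against a band of permitted loads that slowly widens. Graded thresholds of this kind are familiar from sparse tables~\cite{IKR}. Write $s^+=\max\{0,s\}$. The \emph{excess} and the \emph{deficit} of $y$ at level $d$ are
\begin{align*}
\exc_d(y)&=\sum_{m}\bigl(y(m)-(K+d)h(m)\bigr)^+,\\
\dfc_d(y)&=\sum_{m\text{ popular}}\bigl((K-d)h(m)-y(m)\bigr)^+.
\end{align*}
Let $\Phi_d=\exc_d+\dfc_d$. Our goal is $\Phi_{2R}(y)=0$. Throughout,
\[
\eta=\frac1{8K},\qquad\gamma=\frac1{320K^2},
\]
and $h(A)=\sum_{m\in A}h(m)$. The algorithm is shown in Figure~\ref{fig:alg}.

\begin{figure}[t]
\begin{algorithmic}[1]
\State let $y$ place every token on its first choice
\For{$d=0,2,\dots,2R-2$, as long as $\Phi_d(y)>0$}
  \State $W:=\max\{\exc_d(y),\dfc_d(y)\}$
  \State build $G$ as in Section~\ref{sec:exc} if $W=\exc_d(y)$, and as in Section~\ref{sec:def} otherwise
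  \State solve the linear program of that section with accuracy $\gamma$
  \State $A:=\{m:\omega_m\ge\eta\}$; truncate $G$ to $G'$, which uses only seats of $A$
  \State compute $\mu'$ and $Z$ in $G'$ by Lemma~\ref{lem:coarse}
  \State reassign the tokens outside $Z$ according to $\mu'$, then reinsert those in $Z$
\EndFor
\end{algorithmic}
\caption{The repair algorithm.}\label{fig:alg}
\end{figure}

The two kinds of iteration share the following features. The graph $G$ is a marriage instance between tokens and \emph{seats}. Machine $m$ has at most $2Kh(m)$ numbered seats, and each of them ranks tokens as $m$ does. A token ranks seats by their machines, and within a machine it prefers lower numbers. The linear program contains \eqref{eq:pack} and \eqref{eq:cover} for $G$, and a budget constraint
\begin{equation}\label{eq:budget}
\sum_m h(m)\,\omega_m\le W
\end{equation}
on certain nonnegative quantities $\omega_m$. The approximate solution gives $h(A)\le(1+\gamma)W/\eta\le16KW$. So the number $\nu$ of seats of machines in $A$ is at most $32K^2W$, and
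\begin{equation}\label{eq:small}
|Z|\le\gamma\nu\le W/10.
\end{equation}

The set $Z$ may contain both seats and tokens. After the other tokens have been reassigned, we \emph{reinsert} each token $t\in Z$ on its best machine $m$ that prefers $t$ to every token outside $Z$ desiring $m$. If there is no such machine, $t$ goes to the dummy.

\begin{claim}
If the assignment of the tokens outside $Z$ is fair, then reinsertion keeps it fair, does not increase the deficit, and increases the excess by at most $|Z|$.
\end{claim}

\begin{proof}
If no token outside $Z$ desires $m$, then no reinserted token does. Otherwise let $t_m$ be the best token outside $Z$ that desires $m$. All tokens on $m$ are better than $t_m$, and all reinserted tokens that desire $m$ are worse. So the assignment is fair and has the same popular machines. Loads only grow, by at most $|Z|$ in total. \qed
\end{proof}

\subsection{Reducing the Excess}\label{sec:exc}

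Suppose that $W=\exc_d(y)$. Call a token $t$ \emph{senior} at a machine $m$ on its list if $m$ strictly prefers $t$ to every token that desires $m$ in $y$. By fairness, $y(t)$ is the best machine at which $t$ is senior. A token on the dummy is senior nowhere.

Give each machine $c(m)=(K+d+1)h(m)$ seats. In $G$, join each token to all seats of the machines at which it is senior. The linear program consists of \eqref{eq:pack}--\eqref{eq:budget}, where $\omega_m$ stands for the mass at the last seat of $m$.

\begin{claim}
The linear program is feasible.
\end{claim}

\begin{proof}
Take a stable matching of $G$, and let $B$ be the set of machines whose last seat is occupied. By stability, all seats of these machines are occupied. Let $t$ be a token on one of those seats. Either that seat belongs to $y(t)$, or $t$ prefers the seats of $y(t)$, which must then all be occupied. In both cases $y(t)\in B$. Hence
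\[
\sum_{m\in B}c(m)\le\sum_{m\in B}y(m)\le\sum_{m\in B}\bigl(c(m)-h(m)\bigr)+W .
\]
So $h(B)\le W$, which is \eqref{eq:budget}. \qed
\end{proof}

Let $\xi$ be the approximate solution. For a token $t$, let $f(t)$ be the best machine outside $A$ at which $t$ is senior, or the dummy if there is none. In $G'$, token $t$ keeps its edges to machines that it prefers to $f(t)$. All of these machines lie in $A$. A token outside $Z$ is reassigned to the machine of its seat in $\mu'$, or to $f(t)$ if it is unmatched. Call this assignment $y^\circ$, and let $y'$ be the result of reinsertion.

\begin{lemma}\label{lem:exc}
The assignment $y'$ is fair, and $\Phi_{d+2}(y')\le\dfc_d(y)+W/2$.
\end{lemma}

\begin{proof}
\emph{Fairness.} In $y^\circ$ every machine holds only senior tokens. Suppose that $t\notin Z$ desires $m$ in $y^\circ$. If $t$ is not senior at $m$, it is worse than all tokens on $m$. If it is senior, then since it prefers $m$ to $f(t)$, its edges to the seats of $m$ are in $G'$. Every seat of $m$ outside $Z$ is then matched to a token better than $t$, and the seats in $Z$ are empty. So $y^\circ$ is fair, and hence so is $y'$.

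\emph{Deficit.} Let $m$ be popular in $y^\circ$. If a senior token desires it, we have just seen that $y^\circ(m)$ is at least $c(m)$ minus the number of its seats in $Z$. Otherwise some token is not senior at $m$, so $m$ was popular in $y$. In this case $m$ also keeps all its former tokens outside $Z$, because one that left would be a senior token desiring $m$. Summing over machines gives $\dfc_{d+2}(y^\circ)\le\dfc_d(y)+|Z|$.

\emph{Excess.} A machine in $A$ has load at most $c(m)$ in $y^\circ$. For the other machines we compare $\mu'$ with a stable matching $\mu$ of $G'$, which the algorithm does not compute. Let $\alpha_t$ be the mass of the edges of $G'$ at $t$. Lemma~\ref{lem:trunc}, with the tokens as side $U$, shows that the values $\alpha_t$ of the tokens unmatched in $\mu$ sum to at most $\gamma\nu$.

For $m\notin A$, let $T_m$ be the set of tokens $t$ that are unmatched in $\mu$ and have $f(t)=m$. Apply \eqref{eq:cover} to the edge from $t\in T_m$ to the last seat of $m$. That seat has mass less than $\eta$, so $t$ has mass at least $1-\eta-\alpha_t$ on the seats of $m$. Therefore
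\[
(1-\eta)|T_m|\le(1+\gamma)c(m)+\sum_{t\in T_m}\alpha_t .
\]
We have $(1+\gamma)/(1-\eta)\le1+3\eta$ and $3\eta c(m)\le h(m)$, so
\[
|T_m|\le(K+d+2)h(m)+2\sum_{t\in T_m}\alpha_t .
\]
A token on $m$ in $y^\circ$ either lies in $T_m$, or is matched in $\mu$ but not in $\mu'$. By Lemma~\ref{lem:rural} there are at most $|Z|$ tokens of the second kind altogether. Thus $\exc_{d+2}(y^\circ)\le2\gamma\nu+|Z|$.

Including reinsertion, $\Phi_{d+2}(y')\le\dfc_d(y)+2\gamma\nu+3|Z|$. Now apply \eqref{eq:small}. \qed
\end{proof}

\subsection{Reducing the Deficit}\label{sec:def}

Suppose instead that $W=\dfc_d(y)$. Call the tokens on $m$ in $y$ its \emph{residents}. Give $c(m)=(K-d-1)h(m)$ seats to each machine that is popular in $y$, and none to the others. In $G$, join the seats of $m$ to its residents and to the tokens that desire it. By fairness, a seat prefers the residents to all its other neighbors.

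Let $\rho_m$ be the mass of the edges between the seats of $m$ and its residents. This time the $\omega_m$ are new nonnegative variables, one for each popular machine. The linear program consists of \eqref{eq:pack}--\eqref{eq:budget} and the covering constraints
\begin{equation}\label{eq:res}
\rho_m+c(m)\,\omega_m\ge c(m).
\end{equation}

\begin{claim}
The linear program is feasible.
\end{claim}

\begin{proof}
Take a stable matching of $G$. Let $B$ be the set of machines that have a seat not occupied by one of their residents. Set $\omega_m=1$ on $B$ and $\omega_m=0$ elsewhere, so that \eqref{eq:res} holds. A resident of $m\in B$ must be matched, since otherwise it would block with such a seat. It occupies either a seat of $m$ or a seat of a machine of which it is not a resident. In both cases the seat belongs to a machine in $B$. Hence
\[
\sum_{m\in B}c(m)\ge\sum_{m\in B}y(m)\ge\sum_{m\in B}\bigl(c(m)+h(m)\bigr)-W,
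\]
and $h(B)\le W$. \qed
\end{proof}

Let $\xi$, $\omega$ be the approximate solution. Obtain $G'$ by deleting all edges at seats of machines outside $A$. A token outside $Z$ is reassigned to the machine of its seat in $\mu'$, and stays where it is if it is unmatched. Again call this assignment $y^\circ$, and let $y'$ be the result of reinsertion.

\begin{lemma}\label{lem:def}
The assignment $y'$ is fair, and $\Phi_{d+2}(y')\le\exc_d(y)+W/2$.
\end{lemma}

\begin{proof}
\emph{Fairness.} No token is worse off in $y^\circ$ than in $y$. So if $t\notin Z$ desires $m$ in $y^\circ$, it also does in $y$, and it is worse than all residents of $m$. If $m\notin A$, then $m$ holds only residents. If $m\in A$, every seat of $m$ outside $Z$ is matched to a token better than $t$, and any other token on $m$ is a resident. Hence $y^\circ$ and $y'$ are fair.

\emph{Excess.} If $m$ receives only residents, then $y^\circ(m)\le y(m)$. If it receives another token, all its residents outside $Z$ are matched in $\mu'$, since an unmatched one would block with that token's seat. In this case $y^\circ(m)\le c(m)$. So $\exc_{d+2}(y^\circ)\le\exc_d(y)$.

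\emph{Deficit.} Let $m$ be popular in $y^\circ$, and therefore in $y$. If $m\in A$, its load is at least $c(m)$ minus the number of its seats in $Z$.

For the other machines, fix a stable matching $\mu$ of $G'$. For $m\notin A$, let $T_m$ be the set of residents of $m$ that are unmatched in $\mu$. Let $\beta_m$ be the mass of the edges between the seats of $m$ and its other residents. Each of these other residents is matched in $\mu$ to a seat of a machine that it prefers to $m$. So the edges counted by $\beta_m$ belong to the set $Y$ of Lemma~\ref{lem:trunc}, now applied with the seats as side $U$. It follows that $\sum_m\beta_m\le\gamma\nu$. Since $\omega_m<\eta$, constraint \eqref{eq:res} gives
\[
(1+\gamma)|T_m|+\beta_m\ge\rho_m\ge(1-\eta)c(m).
\]
We have $(1-\eta)/(1+\gamma)\ge1-2\eta$ and $2\eta c(m)\le h(m)$, so
\[
|T_m|\ge(K-d-2)h(m)-\beta_m .
\]
A token of $T_m$ stays on $m$ unless it lies in $Z$, or is matched in $\mu'$ but not in $\mu$. By Lemma~\ref{lem:rural} the second case applies to at most $|Z|$ tokens altogether. Thus $\dfc_{d+2}(y^\circ)\le\gamma\nu+2|Z|$.

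Including reinsertion, $\Phi_{d+2}(y')\le\exc_d(y)+\gamma\nu+3|Z|$. Now apply \eqref{eq:small}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:core}]
The initial assignment has no popular machine. It is therefore fair, and $\Phi_0\le N$. In each iteration $W\ge\Phi_d(y)/2$, so Lemmas~\ref{lem:exc} and~\ref{lem:def} give
\[
\Phi_{d+2}(y')\le\Phi_d(y)-W/2\le\tfrac34\Phi_d(y).
\]
The error is an integer and $N(3/4)^R<1$, so it vanishes at some level $d\le2R$. An iteration makes $O(\log S)$ calls to Theorem~\ref{thm:young}, on systems of size $\mathrm{poly}(S)$ and with accuracy $\Omega(1/(K^2\log S))$. It also runs $O(K^2)$ rounds of proposals. Everything else is sorting and summation. \qed
\end{proof}

\section{Rounding Algorithms}\label{sec:round}

We return to jobs with sizes, and put
\[
b(m)=q(m)+p-1 .
\]
Cut each job $j$ into some number $k_j$ of tokens of size $q(j)/k_j$. Tokens inherit the list of their job. Machines rank tokens as they rank their jobs, with ties broken arbitrarily. Let $y$ be a fair token assignment, and let $\lambda(m)$ be the total size of the tokens on $m$. A job \emph{uses} the machines that hold its tokens, possibly including the dummy.

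\begin{claim}
If $x$ places every job on a machine it uses, and $x(m)\ge q(m)$ for every machine that is popular in $y$, then $x$ is stable.
\end{claim}

\begin{proof}
If $j$ prefers $m$ to its position in $x$, then one of its tokens desires $m$. So $m$ is popular, and by fairness it prefers to $j$ every other job that uses it. \qed
\end{proof}

Our first rounding exploits the pseudoforest structure of the split jobs, in the manner of Lenstra, Shmoys and Tardos~\cite{LST}.

\begin{lemma}\label{lem:round}
Suppose that $\lambda(m)\ge b(m)$ for every popular machine. Then one can compute in $\NCc$ a stable assignment $x$ that places every job on a machine it uses and has $x(m)<\max\{\lambda(m),q(m)\}+p$ for all $m$.
\end{lemma}

\begin{proof}
A job that uses only one machine is placed there. Any other job is called a \emph{candidate} of the worst machine it uses and the \emph{guest} of the best. If a job uses both $m$ and a worse machine, then by fairness it is the worst job that uses $m$. So there is at most one such job for each $m$, and in particular $m$ has at most one guest.

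We look for an assignment that obeys the following rule. Machine $m$ takes the jobs that use only $m$, and its guest if the guest has been \emph{released}. It then takes its candidates in order of preference as long as its load is below $q(m)$, and it releases the rest. The dummy takes all its candidates.

Let $g_m\in\{0,1\}$ indicate whether $m$ has a released guest. If $m$ has no guest, or its guest is a candidate of the dummy, then $g_m=0$. If the guest is a candidate of $m'\in M$, the rule makes $g_m$ a nondecreasing function of $g_{m'}$. So the condition on each $g_m$ reads $g_m=0$, $g_m=1$ or $g_m=g_{m'}$. We satisfy all conditions by setting $g_m=1$ exactly when following the equalities from $m$ leads to the constant $1$. This is done by pointer jumping.

If $m$ takes a candidate, then $x(m)<q(m)+p$. If it does not, then $x(m)<\lambda(m)+p$, because a guest already has a token on $m$. Finally, let $m$ be popular. If it releases a candidate, then $x(m)\ge q(m)$ by the rule. Otherwise it takes all jobs that use it, except possibly one, whose tokens on $m$ have total size less than $p$. Then $x(m)>\lambda(m)-p\ge q(m)-1$, and so $x(m)\ge q(m)$. The claim shows that $x$ is stable. \qed
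\end{proof}

For unit jobs we can also control the total congestion, using the standard bit-by-bit rounding of flows (see~\cite{Co}).

\begin{lemma}\label{lem:unit}
Let $p=1$, let every job have $2^k$ tokens, and suppose that $\lambda(m)\ge q(m)$ for every popular machine. Then one can compute in $\NCc$ a stable assignment $x$ that places every job on a machine it uses, has $x(m)\le\lceil\lambda(m)\rceil$ for all $m$, and satisfies
\[
\sum_m(x(m)-q(m))^+\le\sum_m(\lambda(m)-q(m))^+.
\]
\end{lemma}

\begin{proof}
Regard $y$ as a fractional assignment of jobs to machines and the dummy. For $i=k,\dots,1$, consider the edges whose value is an odd multiple of $2^{-i}$. Every job has an even number of them. Pair them up at each vertex, leaving at most one unpaired at each machine and at the dummy. This splits them into trails of even length. Along each trail, alternately add and subtract $2^{-i}$. All values become multiples of $2^{-i+1}$, and every job remains fully assigned.

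A load changes only if it is an odd multiple of $2^{-i}$, and then it changes by $2^{-i}$, through a single trail. So no load passes an integer. It follows that the two choices of sign on a trail change the total congestion by opposite amounts, and we take one that does not increase it. At the end $\lfloor\lambda(m)\rfloor\le x(m)\le\lceil\lambda(m)\rceil$, and the claim gives stability. \qed
\end{proof}

The repair algorithm makes no effort to favor the jobs. The strict surplus on popular machines does this for it.

\begin{lemma}\label{lem:opt}
Suppose that $\lambda(m)>b(m)$ for every popular machine, and let $z$ be an integer-valued stable allocation. If $z(jm)>0$, then every machine that $j$ uses is at least as good for $j$ as $m$.
\end{lemma}

\begin{proof}
Let $A$ be the set of machines $m$ for which some job $j_m$ with $z(j_mm)>0$ has a token desiring $m$. We must show that $A$ is empty.

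Let $j\ne j_m$ use a machine $m\in A$. By fairness $m$ prefers $j$ to $j_m$. Since $z$ is stable, it allocates all of $j$ to $m$ and better machines. Each better machine that receives a part of $j$ is desired by a token of $j$ on $m$, so it lies in $A$. Thus $z$ allocates all of $j$ to $A$.

The only other jobs that can use $A$ are the at most $|A|$ jobs $j_m$. For each of them, $z$ allocates at least one unit to $A$, and hence all but at most $p-1$ units. Consequently
\[
\sum_{m\in A}\lambda(m)\le\sum_{m\in A}q(m)+(p-1)|A|=\sum_{m\in A}b(m).
\]
All machines in $A$ are popular, so $A$ is empty. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $n=|J|$. We may assume that $q(m)\le np+1$, since lowering a larger capacity to this value changes neither the stable assignments nor the stable allocations. For a power of two $\tau$, put
\[
R=\lceil\log_{4/3}(n\tau+1)\rceil,\qquad K_0=\lceil12R/\eps\rceil .
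\]
Choose the least $\tau$ with $\tau\ge3(n+K_0)/\eps$. It is polynomial in $n/\eps$.

Let $\sigma=p/\tau$, and cut job $j$ into $k_j=\lceil q(j)/\sigma\rceil\le\tau$ tokens. Since $0\le k_j\sigma-q(j)<\sigma$, every token assignment satisfies
\[
\sigma\bigl(y(m)-n\bigr)<\lambda(m)\le\sigma y(m).
\]
Apply Theorem~\ref{thm:core} with $K=K_0+2R$ and $h(m)=\lceil(b(m)/\sigma+n)/K_0\rceil$. Here $K=O(\eps^{-1}\log(2n/\eps))$, and $S$ is polynomial in $n$, $|M|$ and $1/\eps$. So the running time is as stated.

For a popular machine we get $\lambda(m)>\sigma(K_0h(m)-n)\ge b(m)$. For every machine, using $\sigma(n+K_0)\le\eps p/3\le\eps b(m)/3$, we get
\begin{align*}
\lambda(m)\le\sigma(K_0+4R)h(m)
&\le(1+\eps/3)\bigl(b(m)+\sigma(n+K_0)\bigr)\\
&\le(1+\eps/3)^2\,b(m)\le(1+\eps)\,b(m).
\end{align*}
Round by Lemma~\ref{lem:round} if $p>1$, and by Lemma~\ref{lem:unit} if $p=1$. This gives stability and (i), and Lemma~\ref{lem:opt} gives (ii). For $p=1$, the total congestion is at most $\eps$ times the total capacity of the machines with $\lambda(m)>q(m)$. That capacity is at most $|J|$ and at most $\sum_m q(m)$, which proves (iii). \qed
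\end{proof}

\section{The Congestion Threshold}

We now show that the additive term of Theorem~\ref{thm:main} lies exactly where the parallel complexity changes.

\begin{theorem}\label{thm:threshold}
Fix integers $p\ge1$, $w\ge p-1$ and $C\ge3p+2$. Consider the problem of finding a stable assignment of congestion at most $w$ in an instance with sizes at most $p$ and capacities at most $C$.
\begin{enumerate}
\item[(a)] If $w\le2p-3$, the problem is $\Pc$-complete, even when all sizes are $1$ or $p$ and every job lists at most two machines.
\item[(b)] If $w=2p-2$, it is equivalent under $\NCc$ reductions to finding a stable matching in a marriage instance.
\item[(c)] If $w\ge2p-1$, it is in $\NCc$. This remains true when $p$ and the capacities are polylogarithmic in the input size.
\end{enumerate}
\end{theorem}

\begin{proof}
(c) Apply Theorem~\ref{thm:main} with $\eps=1/\max_m b(m)$. Every load is then an integer below $q(m)+2p$.

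(b) Given a marriage instance, regard one side as jobs of size $p$ and the other as machines of capacity $1$. A load of at most $2p-1$ leaves room for only one job, so the solutions are exactly the stable matchings.

Conversely, given an instance of our problem, cut each job $j$ into $q(j)$ unit tokens and give machine $m$ exactly $b(m)$ seats. A stable matching of tokens and seats yields a fair token assignment with $\lambda(m)\le b(m)$, and with equality at popular machines. Lemma~\ref{lem:round} turns it into a stable assignment with $x(m)<b(m)+p$, that is, $x(m)\le q(m)+2p-2$.

(a) The problem is solvable in linear time~\cite{CD}. For hardness we reduce from evaluating a circuit of AND and OR gates with fan-in two and fan-out at most two, which is $\Pc$-complete~\cite{GHR}. We build an instance in which every stable assignment of congestion at most $2p-3$ reveals the value of every gate.

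The basic gadget has parameters $s\ge0$ and $k\ge2p$. It consists of a machine $m$ of capacity $s+k-p+1$ and \emph{output jobs} of total size $k$, all of which rank $m$ first. In the order of $m$, these are one job of size $p$, then $k-2p$ unit jobs, then another job of size $p$. Above them, $m$ ranks some \emph{input jobs}, for which it is the last acceptable machine. An input job is \emph{present} if it is not placed on a machine it prefers to $m$. The gadget has two properties.
\begin{itemize}
\item \emph{If the present input jobs have total size at most $s$, then all output jobs are on $m$.} Otherwise some output job prefers $m$ to its position. Then $m$ holds only better jobs, so it does not hold the last output job. Its load is at most $s+k-p<q(m)$, contradicting stability.
\item \emph{If the present input jobs have total size at least $s+k-1$, then no output job is on $m$.} Otherwise stability forces $m$ to hold all present input jobs and the first output job. Its load is then at least $s+k-1+p=q(m)+2p-2$, which is too much.
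\end{itemize}
A change of $k-1$ units in the input therefore controls $k$ units of output.

Represent each wire by jobs of total size $2p$. They are input jobs of the gate that the wire enters, and will be all present if the wire is true and all absent if it is false. For a true circuit input we use $2p$ unit jobs that list only that gate's first machine. For a false circuit input we omit the jobs.

A gate is a chain of gadgets with $k=2p+1,2p+2,\dots,4p$. The output jobs of each gadget list the next machine second and serve as its input jobs. The first gadget receives the two incoming wires. It has $s=0$ for an OR gate and $s=2p$ for an AND gate. All later gadgets have $s=0$. By the two properties, the output jobs of the last gadget are all displaced if the gate is true, and all stay if it is false. They form two wires, each with one job of size $p$ and $p$ unit jobs. The jobs of an unused wire have no second choice.

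By induction along the circuit, every wire carries its correct value. All capacities are at most $3p+2$, and the construction needs only logarithmic space. \qed
\end{proof}

Taking $p=2$ in part (a) settles the parallel complexity of the model of Cseh and Dean.

\begin{corollary}
Computing a relaxed unsplit stable assignment in the sense of \cite{CD} is $\Pc$-complete, already for job sizes $1$ and $2$.
\end{corollary}

Finally, the congestion in Theorem~\ref{thm:main} has to grow almost linearly with the capacity unless $\CCc\subseteq\NCc$. Under the same assumption, the restriction on capacities in part (c) cannot be removed.

\begin{theorem}
Fix $0\le c<1$. For unit jobs and polynomially bounded capacities, finding a stable assignment with $x(m)\le q(m)+q(m)^c$ for all $m$ is $\CCc$-hard under $\NCc$ reductions.
\end{theorem}

\begin{proof}
It is $\CCc$-hard to decide whether a given agent $j$ is matched in a stable matching. Indeed, when the lists on each side follow a common order, this asks whether $j$ is covered by the lexicographically first maximal matching of a bipartite graph, which is a $\CCc$-complete question~\cite{CFL}.

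Regard the side of $j$ as jobs. Replace each job by $Q$ copies, ranked consecutively by the machines, and give every machine capacity $Q$. Here $Q$ is polynomial in $|M|$ and satisfies $|M|Q^c<Q/2$. Let $x$ be an assignment as in the statement. Give $m$ exactly $\max\{Q,x(m)\}$ seats, and seat its jobs in its order of preference. The result is a stable matching of copies and seats.

A stable matching of the original instance, replicated $Q$ times and seated in the same way, is stable outside the set of extra seats. There are fewer than $Q/2$ extra seats. By Lemma~\ref{lem:rural}, $x$ assigns more than half of the copies of $j$ if and only if $j$ is matched in the original instance. \qed
\end{proof}

\end{document}
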